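\documentclass[runningheads,envcountsame]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\planar}{\textsc{Planar}}
\newcommand{\peel}{\texttt{peel}}
\newcommand{\sweep}{\texttt{sweep}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight Query Bounds for Multiwinner Voting with Rectangular Preferences and Many Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Query Bounds for Rectangular Preferences}
\institute{}
\maketitle

\begin{abstract}
When an election has more candidates than its voters can assess, a proportional committee must be chosen from partial ballots.
Springham, Elkind, de Keijzer and Polukarov considered $n$ voters who approve i.i.d.\ axis-aligned boxes in a $d$-dimensional issue space.
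For large $n$ they find an EJR+ committee of size $k$ with $\Oh(d\log dk)$ single-issue (\planar) queries per voter in expectation, and they conjecture that fewer queries do not suffice.
We show that for all $d,k\geq2$, all $n$, and $m\geq(dk)^3$ candidates, the smallest per-voter cap on \planar\ queries under which a deterministic algorithm can guarantee EJR+ on \emph{every} profile of boxes is
\[
\Theta\bigl(d\log k+d\min\{1,k^2/n\}\log m\bigr).
\]
The same holds for JR and, using a recent existence theorem, for the core.
Thus $\Oh(d\log k)$ queries to each voter suffice once $n\geq k^2\log m/\log k$, with no distributional assumption, and the conjecture fails when $d$ is superpolynomial in $k$.
For large $n$ and $m$, an algorithm that never errs needs $\Omega(d\log k)$ queries per voter even on average, under a known distribution and with arbitrary yes/no questions.
Finally, for i.i.d.\ voters whose distribution is known, or is Lipschitz with a known constant, we attain $\Oh(d\log k)$ in expectation with an electorate whose size is independent of $m$.
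\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
A participatory budget or an online deliberation can attract far more proposals than any participant will read.
The organiser would still like the selected proposals to represent the participants proportionally, for instance in the sense of EJR+ \cite{BP23} or the core \cite{ABC17}.
These axioms refer to complete approval ballots, so the organiser must learn enough to exclude a violation in the parts of the ballots that remain unseen.
This leads to our question: \emph{how many queries must a voter answer before a committee is certain to be proportional?}

We work in the spatial setting of Springham, Elkind, de Keijzer and Polukarov \cite{SEKP26}.
There are $m$ candidates at known points of $[0,1]^d$, and $k$ of them are to be elected.
Each of $n$ voters approves the candidates in a private axis-aligned box.
A \planar\ query names a candidate and an issue, and asks whether the candidate is too high (or too low) for the voter on that issue.
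We call the number of queries put to a voter her \emph{load}.

Binary search recovers a whole ballot at load $\Oh(d\log m)$.
The main theorem of \cite{SEKP26} always returns an EJR+ committee, and has expected average load $\Oh(d\log dk)$ when the boxes are i.i.d.\ and the electorate is large.
For an unknown distribution it needs at least of order $k^5\log^2m$ voters, and at least of order $m\log m$ voters if the bound is to hold for every voter with high probability.
Its authors conjecture that $d\log dk$ queries per voter are necessary, and ask whether the core can be guaranteed.

\subsubsection{Our results and techniques.}
Our main result (Theorem~\ref{thm:main}) determines the optimal worst-case load of deterministic algorithms up to an absolute constant.
For $d,k\geq2$, $m\geq(dk)^3$ and every $n$, it is
\[
\Theta\bigl(d\log k+d\min\{1,k^2/n\}\log m\bigr)
\]
for each of JR, EJR+ and the core. The first two items below prove this, and the third concerns random electorates.
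\begin{itemize}
\item \textbf{A reweighting framework (Section~\ref{sec:framework}).}
We give a deterministic algorithm that interviews each voter once and works on every profile of boxes.
Its load is at most $4d\log_2(k+1)+12d+4dk(k+1)(\log_2m)/n$.
Within an interview, all $2d$ sides of the box draw on one budget of candidate weight, which removes the $\log d$ term.
Between interviews, we raise the weights of the candidates left undecided, which removes the need for a distribution.
An EJR+ committee is then found in polynomial time.
By the theorem of Becker, Greger and Peters \cite{BGP26}, the same answers also yield a committee in the core.
\item \textbf{Matching lower bounds (Section~\ref{sec:lower}).}
For $k\geq2$, any $\eta>0$ and large enough $n$ and $m$, an algorithm that always satisfies JR needs expected average load $(1-\eta)d\log_2k$ under some known distribution, whatever yes/no questions it asks.
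Hence the conjecture of \cite{SEKP26} is true up to a constant factor when $d\leq k^{\Oh(1)}$, and false otherwise.
Two further bounds, which concern the busiest voter, give the second term of the formula, including its factor $k^2$.
\item \textbf{Electorates independent of $m$ (Section~\ref{sec:smooth}).}
Suppose that the voters are i.i.d.\ from a known distribution, or from one whose endpoint CDFs are $K$-Lipschitz for a known $K$.
Then $\Oh(dk^2\log(Kdk))$ voters suffice for expected maximum load $\Oh(d\log k)$, where $K=1$ in the known case.
So we lower both the load and the required electorate in all four settings of \cite{SEKP26} (Table~\ref{tab:results}).
\end{itemize}

\subsubsection{Related work.}
JR and the core are due to Aziz et al.\ \cite{ABC17}, and EJR+ and the Greedy Justified Candidate Rule (GJCR) to Brill and Peters \cite{BP23}.
Non-emptiness of the core was proved recently \cite{BGP26}, and we use it as a black box.

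The closest work is \cite{SEKP26}.
From it we take the query model, the use of inner and outer brackets for a ballot, and the idea of querying at quantiles.
Its quantiles come from the voter distribution and are the same for all voters.
Ours come from weights on the candidates and are recomputed for every side of every box.
An earlier paper by the same authors \cite{SEKP25} obtains PJR+ for random intervals on a line.
Like \cite{BP23,SEKP26}, we pay for missing information out of the gap between the quotas $n/(k+1)$ and $n/k$.

Algorithms that may fail with small probability can work from a sample of the voters \cite{HKP23,BP23}.
Kehne \cite{Keh26} shows that $\tilde\Oh(k^4\log(m/\delta))$ complete ballots give EJR+ with probability $1-\delta$.
The average load of such an algorithm tends to zero as $n$ grows, so our bound on average load depends on the requirement, shared with \cite{SEKP26}, that the output is always correct.

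Several of our tools come from other areas.
Iterative reweighting is classical \cite{CW89,AHK12}, and an exponential potential over alternatives has recently been used for query-efficient single-winner voting \cite{QD26}.
Brackets for boxes under the Lebesgue measure are studied in discrepancy theory \cite{Gne08}, and one-sided approximations of halfspaces underlie the communication protocols of \cite{BKMS19}.
Our search along one side follows the pattern of a Golomb code \cite{Gol66}.
The lower bounds use the rectangle and fooling-set methods of communication complexity \cite{KN97}.
Two of them use a standard point set with many maximal empty boxes (see \cite{DJ13}).

\subsubsection{Outline.}
Section~\ref{sec:prelims} collects definitions and known facts.
Section~\ref{sec:framework} presents the model and the algorithm, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:smooth} the result for known and smooth distributions.
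Section~\ref{sec:together} derives the main theorem, and Section~\ref{sec:conclusion} concludes.
The three longer proofs are in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelims}
Logarithms are to base $2$, and $[t]=\{1,\dots,t\}$.
An \emph{election} consists of a set $V$ of $n$ voters, a set $C$ of $m$ candidates, a committee size $k<m$, and a ballot $A(v)\subseteq C$ for each $v\in V$.
A \emph{committee} is a set $W\subseteq C$ with $|W|\leq k$.
For $c\in C\setminus W$ and $\ell\in[k]$, put
\[
N_{c,\ell}=\{v\in V: c\in A(v),\ |A(v)\cap W|<\ell\}.
\]

\begin{definition}[JR, EJR+, core]
Let $q>0$. At \emph{quota} $q$, a committee $W$ satisfies
\begin{itemize}
\item \emph{JR} if $|N_{c,1}|<q$ for all $c\in C\setminus W$;
\item \emph{EJR+} if $|N_{c,\ell}|<\ell q$ for all $c\in C\setminus W$ and $\ell\in[k]$;
\item \emph{the core} if, for every non-empty $T\subseteq C$, fewer than $q|T|$ voters have $|A(v)\cap T|>|A(v)\cap W|$.
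\end{itemize}
When no quota is mentioned, $q=n/k$.
\end{definition}
EJR+ and the core each imply JR.
All three properties survive adding candidates to $W$, so a committee can be filled up to size exactly $k$.
We need existence at quotas slightly below $n/k$.

\begin{fact}[\cite{BP23}]
\label{fact:gjcr}
For $q>n/(k+1)$, a committee satisfying EJR+ at quota $q$ can be computed in polynomial time.
\end{fact}
\begin{proof}
We recall the analysis of GJCR.
Start from $W=\varnothing$.
For $\ell=k,\dots,1$, while some $c\notin W$ has $|N_{c,\ell}|\geq\ell q$, split a unit charge equally over $N_{c,\ell}$ and add $c$ to $W$.
The sets $N_{c,\ell}$ only shrink, so the final $W$ satisfies the EJR+ inequalities.
A voter last charged at level $\ell$ is charged at most $\ell$ times, each time at most $1/(\ell q)$.
Hence $|W|\leq n/q<k+1$. \qed
\end{proof}

\begin{fact}[\cite{BGP26}]
\label{fact:core}
For every election and every $q$ with $n/(k+1)<q\leq n/k$, some committee satisfies both the core and EJR+ at quota $q$.
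\end{fact}
Indeed, \cite{BGP26} establishes a property called core+ at each such quota, and shows that it implies both axioms.
Only our claims about the core depend on Fact~\ref{fact:core}.

The last fact follows from $\Pr[Y\geq j]\leq\binom njp^j\leq(enp/j)^j$ with $j=\lceil s\rceil$.
\begin{fact}[Binomial tail]
\label{fact:tail}
If $Y$ is binomial with parameters $n$ and $p$, and $s\geq enp>0$, then $\Pr[Y\geq s]\leq(enp/s)^s$.
\end{fact}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Model and the Reweighting Framework}
\label{sec:framework}
From now on $C\subset[0,1]^d$.
Each voter $v$ has a box $A^*(v)=\prod_{i\in[d]}[a^i_v,b^i_v]\subseteq[0,1]^d$, and $A(v)=C\cap A^*(v)$.
A \emph{profile} is a list of $n$ boxes.
An algorithm knows $C$, $n$ and $k$, and learns about the profile through adaptive queries.

\begin{definition}[\planar\ query \cite{SEKP26}]
A \emph{side} is one of the $2d$ pairs $(i,<)$ and $(i,>)$ with $i\in[d]$.
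For a voter $v$, side $(i,<)$ \emph{rejects} $c\in C$ if $b^i_v<c_i$, and side $(i,>)$ rejects $c$ if $a^i_v>c_i$.
A \planar\ query asks one voter whether a given side rejects a given candidate.
\end{definition}
A voter approves $c$ exactly when no side rejects $c$.
For each side $\sigma$, sorting by the relevant coordinate and fixing ties gives a linear order on $C$, the \emph{$\sigma$-order}.
For every voter, the candidates rejected by $\sigma$ form a prefix of this order.
In particular, $2d\lceil\log(m+1)\rceil$ queries reveal a ballot in full.

A \emph{bracket} for $v$ is a pair of sets with $\check A(v)\subseteq A(v)\subseteq\hat A(v)\subseteq C$.
The candidates in $\hat A(v)\setminus\check A(v)$ are \emph{undecided} for $v$.
The framework finds brackets such that each candidate is undecided for few voters, and then elects a committee from the inner ballots $\check A(v)$.

\subsection{The \peel\ function}
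The function $\peel(v,\mu,r)$ takes a voter $v$, a probability distribution $\mu$ on $C$ and an integer $r\geq1$.
Put $R=2^r$ and $\theta=1/(2dR)$.
Start with $S=C$ and $U=\varnothing$, and do the following for each side $\sigma$ in turn.
\begin{enumerate}
\item \textbf{Place marks.} List $S$ in the $\sigma$-order and let $J=\lfloor\mu(S)/\theta\rfloor$.
For $j\in[J]$, let $z_j$ be the last element of the shortest prefix of $S$ with mass at least $j\theta$. Marks may coincide.
\item \textbf{Search.} The indices $j$ for which $\sigma$ rejects $z_j$ form a set $[x_\sigma]$ with $0\leq x_\sigma\leq J$.
Test $j=R,2R,3R,\dots$ until an index is not rejected.
Then find $x_\sigma$ by binary search among the $R$ remaining values.
Indices above $J$ count as not rejected and need no query.
\item \textbf{Peel.} Let $S^-_\sigma$ be the prefix of $S$ ending with $z_{x_\sigma}$, or $\varnothing$ if $x_\sigma=0$.
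Let $S^+_\sigma$ be the suffix starting with $z_{x_\sigma+1}$, or $\varnothing$ if $x_\sigma=J$.
Add $S\setminus(S^-_\sigma\cup S^+_\sigma)$ to $U$, and replace $S$ by $S^+_\sigma$.
\end{enumerate}
After the last side, return $\check A(v)=S$ and $\hat A(v)=S\cup U$.

\begin{lemma}[Peeling]
\label{lem:peel}
The call $\peel(v,\mu,r)$ makes at most $2d(r+2)$ \planar\ queries and returns a bracket with $\mu(\hat A(v)\setminus\check A(v))<2^{-r}$.
\end{lemma}
Each side has up to $2dR$ marks, so plain binary search would cost about $r+\log d$ queries per side.
The saving arises because a long search discards much mass, and mass can be discarded only once.
\begin{proof}
Side $\sigma$ rejects all of $S^-_\sigma$ and none of $S^+_\sigma$.
A member of the final $S$ lies in every $S^+_\sigma$, so it is approved.
A candidate outside the final $S\cup U$ lies in some $S^-_\sigma$, so it is not approved.
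Thus the output is a bracket.

When $\sigma$ is processed, the choice of marks gives $\mu(S^-_\sigma)\geq x_\sigma\theta$ and $\mu(S\setminus S^+_\sigma)<(x_\sigma+1)\theta$.
So $U$ gains mass less than $\theta$, and in the end $\mu(U)<2d\theta=2^{-r}$.

The search on side $\sigma$ makes at most $x_\sigma/R+1+r$ queries.
The sets $S^-_\sigma$ are pairwise disjoint, so $\sum_\sigma x_\sigma\leq1/\theta=2dR$.
The total is therefore at most $2d+2d(1+r)$. \qed
\end{proof}

\subsection{Reweighting the candidates}
Lemma~\ref{lem:peel} controls the undecided candidates only on average under $\mu$, whereas a single candidate can witness a violation of JR.
The procedure $\sweep(\eps)$, for $0<\eps\leq1$, turns the average guarantee into one for every candidate. Set
\[
\lambda=\left\lfloor\frac{2\log m}{\eps n}\right\rfloor+1,\qquad r=\lambda+\left\lceil\log\frac3\eps\right\rceil,
\]
and keep a counter $u(c)$, initially $0$, for each $c\in C$.
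Take the voters in any order.
For voter $v$, call $\peel(v,\mu,r)$ with $\mu(c)$ proportional to $2^{\lambda u(c)}$.
Then add $1$ to $u(c)$ for every $c$ that is undecided for $v$.

\begin{proposition}[Sweep]
\label{prop:sweep}
On every profile, $\sweep(\eps)$ returns brackets in which each candidate is undecided for fewer than $\eps n$ voters. Every voter has load at most
\[
2d\left(\log\frac1\eps+\frac{2\log m}{\eps n}+6\right).
\]
\end{proposition}
\begin{proof}
The load bound follows from Lemma~\ref{lem:peel} and $\log3<2$.
The potential $\Phi=\sum_{c}2^{\lambda u(c)}$ starts at $m$.
By Lemma~\ref{lem:peel}, each voter multiplies it by at most $1+(2^\lambda-1)2^{-r}\leq1+\eps/3\leq2^{\eps/2}$.
At the end, every $c$ therefore has $\lambda u(c)\leq\log\Phi\leq\log m+\eps n/2$.
Since $\lambda\geq1$ and $\lambda>2\log m/(\eps n)$, we get $u(c)<\eps n$. \qed
\end{proof}

\begin{remark}
\label{rem:abstract}
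These two proofs use only three properties of $C$.
Each of $2d$ sides rejects a prefix of a known order, one query tests one rejection, and an element is approved exactly when no side rejects it.
Proposition~\ref{prop:sweep} therefore holds for any set of at most $m$ objects with these properties.
\end{remark}

\subsection{From brackets to committees}
\begin{lemma}[Transfer]
\label{lem:transfer}
Suppose that each candidate is undecided for at most $\Delta$ voters.
If $W$ satisfies EJR+ (respectively, the core) at quota $q$ for the ballots $\check A$, then it does so at quota $q+\Delta$ for the ballots $A$.
\end{lemma}
\begin{proof}
Every voter has $|\check A(v)\cap W|\leq|A(v)\cap W|$.
So a voter in $N_{c,\ell}$ either belongs to the corresponding set for $\check A$ or has $c$ undecided.
Hence $|N_{c,\ell}|<\ell q+\Delta\leq\ell(q+\Delta)$.

For the core, fix $T\neq\varnothing$.
At most $\Delta|T|$ voters have an undecided candidate in $T$.
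Every other voter has $\check A(v)\cap T=A(v)\cap T$, so if she strictly prefers $T$ to $W$ under $A$, she also does under $\check A$.
Fewer than $q|T|$ voters do the latter. \qed
\end{proof}

\begin{theorem}[Upper bound]
\label{thm:upper}
For all $d,n\geq1$ and $m>k\geq1$, there is a deterministic algorithm that, on every profile of boxes, returns a committee satisfying EJR+ and the core, and asks each voter at most
\[
4d\log(k+1)+12d+\frac{4dk(k+1)\log m}{n}
\]
\planar\ queries. If only EJR+ is required, it runs in polynomial time.
\end{theorem}
\begin{proof}
Run $\sweep(\eps)$ with $\eps=1/(k(k+1))$.
Proposition~\ref{prop:sweep} gives the load bound and $\Delta:=\max_cu(c)<n/k-n/(k+1)$.
Thus $q=n/k-\Delta$ lies in $(n/(k+1),n/k]$.
Apply Fact~\ref{fact:core}, or Fact~\ref{fact:gjcr} for EJR+ alone, to the ballots $\check A$ at quota $q$.
By Lemma~\ref{lem:transfer}, the resulting committee satisfies the same axioms for $A$ at quota $n/k$.

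For the running time, the weights are integers of size at most $m2^{n}$, and $r=\Oh(k^2\log m)$.
A mark is computed only when it is tested, by one scan of $S$. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds}
\label{sec:lower}
We prove the lower bounds for JR, so they also hold for EJR+ and the core.
A \emph{binary query} is any yes/no question to one voter about her own box.
A possibly randomised algorithm \emph{guarantees JR} if, on every profile, it returns a JR committee with probability $1$.

We use two standard properties of a deterministic algorithm \cite{KN97}.
Its complete transcripts are prefix-free, so at most $2^T$ of them have length at most $T$.
Also, the profiles that produce a given transcript form a product set, because each answer depends on one voter only.

The constructions are described in $\mathbb R^d$ and then scaled into the unit cube.
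If one uses fewer than $m$ candidates, we put the others outside all boxes that occur in it.

\subsection{Large electorates}
\label{sec:large}
Let $d\geq2$ and $L=\lfloor m/d\rfloor$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors, with indices taken modulo $d$.
Define candidates and boxes by
\begin{equation}
\label{eq:stairs}
c_{i,t}=t\,\mathbf e_i-(L+1-t)\,\mathbf e_{i+1}\quad(i\in[d],\ t\in[L]),
\qquad
B(x,y)=\prod_{i\in[d]}[-(L+1-x_{i-1}),\,y_i],
\end{equation}
where $x\in[L+1]^d$ and $y\in\{0,\dots,L\}^d$.
Each $B(x,y)$ contains the origin, and it contains $c_{i,t}$ if and only if $x_i\leq t\leq y_i$.
So a box can select an interval from each of $d$ lists independently.

\begin{theorem}[Average load]
\label{thm:average}
For every $\eta>0$ there is $\alpha>0$ with the following property.
If $d\geq1$, $k\geq2$, $n\geq\alpha k$ and $m\geq\alpha(dk)^2$, then there are $m$ candidates and a distribution $\mathcal D$ over boxes such that every algorithm that guarantees JR makes, in expectation, at least $(1-\eta)\,nd\log k$ binary queries on $n$ i.i.d.\ voters from $\mathcal D$.
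The algorithm may be randomised and may know $\mathcal D$.
\end{theorem}
We let each voter approve one random candidate from each list.
Then every committee leaves almost all voters unrepresented.
To be sure of JR, the algorithm must leave each candidate with fewer than $n/k$ possible supporters among them.
So it must confine a typical voter to about a $1/k$ fraction of each list.
The full proof is in Appendix~\ref{app:lower}.

\subsection{Small electorates}
We turn to the dependence on $m$. The same candidates give a first bound for \planar\ queries.

\begin{proposition}
\label{prop:simple}
Let $d,k\geq2$, $n\geq1$ and $m\geq(dk)^3$.
For some set of $m$ candidates, every deterministic algorithm that guarantees JR with at most $Q$ \planar\ queries to each voter has
$Q\geq d\log m/(3\lceil n/k\rceil)$.
\end{proposition}
\begin{proof}
Use the candidates in \eqref{eq:stairs} and let $g=\lceil n/k\rceil$.
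For $\omega\in\{0,\dots,L\}^d$, give the first $g$ voters the box $B(\omega+\mathbf1,\omega)$, which contains no candidate, and give the others the box $\{0\}$.
Only the answers of the first $g$ voters depend on $\omega$, so these profiles produce at most $2^{gQ}$ transcripts.

Suppose that $\omega$ and $\omega'$ produce the same transcript, with output $W$, and that $\omega_i<t\leq\omega'_i$ for an integer $t$.
Modify $B(\omega+\mathbf1,\omega)$ by setting $x_i=y_i=t$.
Every endpoint of the new box lies between the corresponding endpoints for $\omega$ and $\omega'$.
A \planar\ answer is a monotone function of one endpoint, so giving the new box to the first $g$ voters leaves the transcript unchanged.
These voters now approve only $c_{i,t}$, and JR forces $c_{i,t}\in W$.

Hence two vectors with the same transcript differ by at most $k$ in each coordinate, and at most $(k+1)^d$ vectors share a transcript. It follows that
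\[
gQ\geq d\log\frac{L+1}{k+1}\geq d\log\frac m{2dk}\geq\frac d3\log m,
\]
where the last step uses $2dk\leq(dk)^2\leq m^{2/3}$. \qed
\end{proof}

For $n\geq k^2$, this is smaller by a factor of order $k$ than the last term in Theorem~\ref{thm:upper}.
We close the gap by entrusting the hidden information to only $\Oh(1+n/k^2)$ voters.

\begin{theorem}[Maximum load]
\label{thm:max}
Let $d\geq2$, $k\geq10$, $n\geq30k$ and $m\geq(dk)^3$.
For some set of $m$ candidates, every deterministic algorithm that guarantees JR with at most $Q$ binary queries to each voter has
\[
Q\geq\frac{d\log m}{108\,(1+n/k^2)}.
\]
\end{theorem}
We split the election into more than $k/2$ districts, so that some district receives at most one seat.
A district has two parties, each slightly below the quota, and three small blocks of swing voters.
One seat leaves a party and two blocks unrepresented, and together they reach the quota.
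The algorithm must then verify that these two blocks have no common candidate, which requires $\Omega(d\log m)$ answers from the district's swing voters.
The full proof is in Appendix~\ref{app:lower}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Known and Smooth Distributions}
\label{sec:smooth}
On worst-case profiles, load $\Oh(d\log k)$ requires an electorate that grows with $m$.
Now let the boxes be i.i.d.\ from a distribution $\mathcal D$, as in the ARRV model of \cite{SEKP26}.
For known or Lipschitz $\mathcal D$, the electorates required in \cite{SEKP26} grow as $\log\log m$.
We remove this dependence, using one definition for both cases.

\begin{definition}[Scale]
For $K\geq1$, a \emph{$K$-scale} for $\mathcal D$ consists of a function $\phi_\sigma:C\to[0,K]$ for each side $\sigma$, such that for all $c,c'\in C$,
\[
\Pr\nolimits_{\mathcal D}[\sigma\text{ rejects exactly one of }c,c']\leq|\phi_\sigma(c)-\phi_\sigma(c')|.
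\]
\end{definition}
If $\mathcal D$ is known, then $\phi_\sigma(c)=\Pr[\sigma\text{ rejects }c]$ is a $1$-scale, because the rejection events of one side are nested.
If the CDFs of the $2d$ endpoints are $K$-Lipschitz, then $\phi_{(i,<)}(c)=\phi_{(i,>)}(c)=Kc_i$ is a $K$-scale.
The latter holds for the $K$-Lipschitz models of \cite{SEKP26}, in which the endpoints have a joint density bounded by $K$.

\begin{theorem}
\label{thm:smooth}
Let $d\geq1$ and $k\geq2$.
There is a deterministic algorithm using \planar\ queries that takes a $K$-scale for $\mathcal D$ and, on every profile of boxes, returns a committee satisfying EJR+ and the core.
If the boxes are i.i.d.\ from $\mathcal D$ and
\[
n\geq12\,dk(k+1)\log\bigl(35Kdk(k+1)\bigr),
\]
then the maximum load is $\Oh(d\log k)$, both in expectation and with probability at least $1-2^{-n/(6k(k+1))}$.
\end{theorem}
The scale groups the candidates into cells that a random box rarely splits, and the number of cells is bounded independently of $m$.
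We run \sweep\ on the cells and, as in \cite{SEKP26}, check whether the answers suffice.
If they do not, we refine the cells by a factor of two and repeat.
Refining gradually avoids paying $d\log m$ after one failure, which is the source of the $\log\log m$ term in \cite{SEKP26}.
The full proof is in Appendix~\ref{app:smooth}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Putting It Together}
\label{sec:together}
For an axiom $X$, let $Q_X(n,m,d,k)$ be the least integer $Q$ with the following property.
For every set of $m$ candidates in $[0,1]^d$, some deterministic algorithm returns a committee satisfying $X$ on every profile of $n$ boxes, and never asks a voter more than $Q$ \planar\ queries.

\begin{theorem}[Main theorem]
\label{thm:main}
Let $X$ be JR, EJR+ or the core. For all $d,k\geq2$, $n\geq1$ and $m\geq(dk)^3$,
\[
Q_X(n,m,d,k)=\Theta\left(d\log k+d\min\left\{1,\frac{k^2}n\right\}\log m\right),
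\]
with absolute implied constants.
\end{theorem}
\begin{proof}
For $n\geq k^2$ the upper bound is Theorem~\ref{thm:upper}.
For $n<k^2$, elicit all ballots at load $\Oh(d\log m)$ and apply Fact~\ref{fact:gjcr} or Fact~\ref{fact:core}.
For the lower bound it suffices to bound $Q=Q_{\mathrm{JR}}(n,m,d,k)$ by each term separately.

\emph{The second term.}
If $k\geq10$ and $n\geq30k$, use Theorem~\ref{thm:max} and $1/(1+n/k^2)\geq\frac12\min\{1,k^2/n\}$.
Otherwise use Proposition~\ref{prop:simple}.
It gives $Q\geq d\log m/90$ when $n<30k$, and $Q\geq d\log m/(3n)\geq dk^2\log m/(300n)$ when $k<10$.

\emph{The first term.}
Take $\alpha$ from Theorem~\ref{thm:average} with $\eta=1/2$.
If $n\geq\alpha k$ and $dk\geq\alpha$, then $m\geq\alpha(dk)^2$ and that theorem gives $Q\geq\frac12d\log k$.
If $n<\alpha k$, Proposition~\ref{prop:simple} gives $Q=\Omega(d\log m)$, and $m>k$.
If $dk<\alpha$, then $d\log k<\alpha$, while the integer $Q$ is positive by Proposition~\ref{prop:simple}. \qed
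\end{proof}

\begin{corollary}[Electorate size]
In the range of Theorem~\ref{thm:main}, worst-case load $\Oh(d\log k)$ is attainable if and only if $m\leq k^{\Oh(1)}$ or $n=\Omega(k^2\log m/\log k)$.
\end{corollary}

Table~\ref{tab:results} compares our upper bounds with the four end-to-end guarantees of \cite{SEKP26}.
Theorem~\ref{thm:upper} applies to every profile, so it is also available in the last two rows when $m$ is small.

\begin{table}[ht]
\caption{Sufficient electorate sizes for $k\geq2$, up to constant factors. In the first three rows our load bound holds for every voter with certainty (Theorem~\ref{thm:upper}). In the last two it bounds the expected maximum load (Theorem~\ref{thm:smooth}). The entry of \cite{SEKP26} for known $\mathcal D$ is given for $\log m\geq d\log dk$.}
\label{tab:results}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}l@{\quad}l}
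\hline
Setting & \cite{SEKP26}: load $\Oh(d\log dk)$ & Here: load $\Oh(d\log k)$\\
\hline
Arbitrary profile & not covered & $k^2\log m/\log k$\\
Unknown $\mathcal D$, average voter & $k^5\log^2m+d^2k^4\log m\log\log m$ & $k^2\log m/\log k$\\
Unknown $\mathcal D$, every voter & $(k^4+m)\log m+(d^2m/k)\log dm$ & $k^2\log m/\log k$\\
Known $\mathcal D$ & $k^4(d\log dk+\log\log m)$ & $dk^2\log dk$\\
$K$-Lipschitz $\mathcal D$ & $d^2k^5\log K\,(\log Kdk+\log(d\log m))$ & $dk^2\log Kdk$\\
\hline
\end{tabular}
\end{table}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}
For $d,k\geq2$ and $m\geq(dk)^3$, we have determined up to a constant factor the worst-case number of \planar\ queries per voter that a deterministic algorithm needs to guarantee proportionality.
In large electorates the answer is $\Theta(d\log k)$.
It is the same for JR, EJR+ and the core.
For large $n$ and $m$ it also remains the same if we average over voters, reveal the distribution, or allow arbitrary yes/no questions.

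Some questions are not settled by these results.
For large $k$, Theorems~\ref{thm:upper} and~\ref{thm:average} place the coefficient of $d\log k$ between $1$ and $4$, and its value may depend on the axiom.
Theorem~\ref{thm:max} concerns the busiest voter, and we do not know whether the factor $k^2$ is also needed for the average load.
Finally, our interviews are sequential. It would be useful to know how the load changes when they must be held in a few parallel rounds.

\begin{thebibliography}{99}
\bibitem{AHK12} Arora, S., Hazan, E., Kale, S.: The multiplicative weights update method: a meta-algorithm and applications. Theory of Computing 8, 121--164 (2012)
\bibitem{ABC17} Aziz, H., Brill, M., Conitzer, V., Elkind, E., Freeman, R., Walsh, T.: Justified representation in approval-based committee voting. Social Choice and Welfare 48, 461--485 (2017)
\bibitem{BGP26} Becker, P., Greger, M., Peters, D.: Existence of the core in approval-based committee elections. arXiv:2609.11912 (2026)
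\bibitem{BKMS19} Braverman, M., Kol, G., Moran, S., Saxena, R.R.: Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547 (2019)
\bibitem{BP23} Brill, M., Peters, J.: Robust and verifiable proportionality axioms for multiwinner voting. In: Proc.\ ACM EC (2023)
\bibitem{CW89} Chazelle, B., Welzl, E.: Quasi-optimal range searching in spaces of finite VC-dimension. Discrete \& Computational Geometry 4, 467--489 (1989)
\bibitem{DJ13} Dumitrescu, A., Jiang, M.: On the largest empty axis-parallel box amidst $n$ points. Algorithmica 66, 225--248 (2013)
\bibitem{Gne08} Gnewuch, M.: Bracketing numbers for axis-parallel boxes and applications to geometric discrepancy. Journal of Complexity 24, 154--172 (2008)
\bibitem{Gol66} Golomb, S.W.: Run-length encodings. IEEE Transactions on Information Theory 12, 399--401 (1966)
\bibitem{HKP23} Halpern, D., Kehne, G., Procaccia, A.D., Tucker-Foltz, J., W\"uthrich, M.: Representation with incomplete votes. In: Proc.\ AAAI (2023)
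\bibitem{Keh26} Kehne, G.: Proportionality from sampled approvals. arXiv:2606.10446 (2026)
\bibitem{KN97} Kushilevitz, E., Nisan, N.: Communication Complexity. Cambridge University Press (1997)
\bibitem{QD26} Optimal query-distortion tradeoffs for matching and voting. arXiv:2612.16854 (2026)
\bibitem{SEKP25} Springham, D., Elkind, E., de Keijzer, B., Polukarov, M.: Multiwinner voting with interval preferences under incomplete information. arXiv:2510.11625 (2025)
\bibitem{SEKP26} Springham, D., Elkind, E., de Keijzer, B., Polukarov, M.: Multiwinner voting with spatial preferences under incomplete information. arXiv:2607.01036 (2026)
\end{thebibliography}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs from Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:average}}
Let $\delta\in(0,1/4]$, to be chosen in terms of $\eta$ at the end, and set $\alpha=10/\delta^2$.
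Then $L=\lfloor m/d\rfloor\geq9dk^2/\delta^2$ and $\delta n/k\geq10/\delta$.

\paragraph{The distribution.}
For $d\geq2$, take the candidates in \eqref{eq:stairs}, and let a voter of \emph{type} $\omega\in[L]^d$ have the box $B(\omega,\omega)$.
For $d=1$, take $c_{1,t}=t$ and the box $[\omega,\omega]$.
In both cases type $\omega$ approves exactly $c_{1,\omega_1},\dots,c_{d,\omega_d}$.
Let $\mathcal D$ be uniform over the types.

There are finitely many profiles of types.
So almost every outcome of the coins of a randomised algorithm that guarantees JR gives a deterministic algorithm that is correct on all of them.
It suffices to treat such a deterministic algorithm.

\paragraph{Few voters can be represented.}
Call a profile \emph{thin} if every candidate has fewer than $\delta n/k$ supporters.
The number of supporters of $c_{i,t}$ is binomial with parameters $n$ and $1/L$.
We have $ek/(\delta L)\leq L^{-1/2}$, $\delta n/k\geq6$ and $d\leq L$.
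By Fact~\ref{fact:tail} and a union bound,
\[
\Pr[\text{not thin}]\leq dL\left(\frac{ek}{\delta L}\right)^{\delta n/k}\leq L^2\cdot L^{-3}\leq\delta.
\]
In a thin profile, every committee leaves at least $\nu=\lceil(1-\delta)n\rceil$ voters with no approved member.

\paragraph{Each transcript is unlikely.}
Fix a transcript with output $W$, and let $\prod_vX_v\neq\varnothing$ be the set of profiles of types that produce it. Define
\[
Y^i_v=\{\omega_i:\ \omega\in X_v\text{ and type }\omega\text{ approves no member of }W\}.
\]
Suppose that some $t$ lies in $Y^i_v$ for at least $n/k$ voters $v$.
Give each of them a type witnessing this, and give every other voter $v$ any type in $X_v$.
The algorithm outputs $W$ on this profile, and $c_{i,t}$ witnesses a violation of JR.
This is impossible, so $\sum_v|Y^i_v|\leq Ln/k$ for every $i$.

If a thin profile produces the transcript, then there is a set $V'$ of $\nu$ voters such that the type of each $v\in V'$ lies in $\prod_iY^i_v$.
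For fixed $V'$, the AM--GM inequality bounds the probability of this by
\[
\prod_{i\in[d]}\prod_{v\in V'}\frac{|Y^i_v|}L\leq\left(\frac n{k\nu}\right)^{d\nu}\leq\bigl((1-\delta)k\bigr)^{-(1-\delta)dn},
\]
where the last step uses $(1-\delta)k>1$.
There are $\binom n{n-\nu}\leq2^{H(\delta)n}$ choices of $V'$, where $H$ is the binary entropy function.
Hence the probability that the profile is thin and produces this transcript is at most $2^{-Mn}$, where
\[
M=(1-\delta)\,d\log\bigl((1-\delta)k\bigr)-H(\delta).
\]

\paragraph{Counting short transcripts.}
At most $2^{(M-\delta)n}$ transcripts have length at most $(M-\delta)n$.
So the algorithm makes more than $(M-\delta)n$ queries with probability at least $1-\delta-2^{-\delta n}\geq1-2\delta$.
Since $d\geq1$ and $\log k\geq1$, the expected number of queries is at least
\[
(1-2\delta)\Bigl[(1-\delta)\bigl(1+\log(1-\delta)\bigr)-H(\delta)-\delta\Bigr]\,nd\log k.
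\]
The coefficient depends only on $\delta$ and tends to $1$ as $\delta\to0$.
Choose $\delta$ so that it is at least $1-\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:max}}
We first build a gadget in the plane. Fix an integer $L\geq2$.
For $w\in\{0,\dots,L-1\}$ and $t\in[L-1]$, define rectangles and points by
\begin{align*}
R_0(w)&=[-w,\,w]\times[-L,\,2L], & p^\pm_{01}(t)&=(\pm t,\ 2L-t),\\
R_1(w)&=[-L-w,\,L+w]\times[0,\,2L-1-w], & p^\pm_{12}(t)&=(\pm(L+t),\ L-t),\\
R_2(w)&=[-2L,\,2L]\times[-(L-1-w),\,L-1-w], & p^\pm_{02}(t)&=(\pm t,\ t-L).
\end{align*}

\begin{lemma}[Three rectangles]
\label{lem:gadget}
Each $R_j(w)$ contains the origin.
For $0\leq j<j'\leq2$, the point $p^\pm_{jj'}(t)$ lies in exactly one of $R_0(w),R_1(w),R_2(w)$: in $R_j(w)$ if $t\leq w$, and in $R_{j'}(w)$ if $t>w$.
\end{lemma}
\begin{proof}
The first claim holds because $0\leq w\leq L-1$.

The point $p^\pm_{01}(t)$ lies above $R_2(w)$.
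It is in $R_0(w)$ iff $t\leq w$, and in $R_1(w)$ iff $2L-t\leq2L-1-w$.

The point $p^\pm_{12}(t)$ is outside the horizontal range of $R_0(w)$.
It is in $R_1(w)$ iff $L+t\leq L+w$, and in $R_2(w)$ iff $L-t\leq L-1-w$.

The point $p^\pm_{02}(t)$ lies below $R_1(w)$.
It is in $R_0(w)$ iff $t\leq w$, and in $R_2(w)$ iff $L-t\leq L-1-w$. \qed
\end{proof}

\paragraph{Parameters.}
Put
\[
g=\lceil n/k\rceil,\quad s=2+\lceil4g/k\rceil,\quad\tau=\lfloor k/2\rfloor+1,\quad h=\lfloor d/2\rfloor,\quad L=\lfloor m/(2dk)\rfloor.
\]
Since $g\geq30$ and $k\geq10$, we have $2s\leq6+8g/k\leq g$.
Also $s\leq3+4g/k\leq4(1+n/k^2)$.
Finally, $m^{1/3}\geq dk\geq20$ gives $L\geq m^{2/3}/2-1\geq3m^{1/3}$.

\paragraph{One district.}
View $\mathbb R^{2h}$ as a product of $h$ planes.
If $d$ is odd, fix the remaining coordinate to $0$ for all candidates and boxes of the district.
For each $i\in[h]$ and each point $p^\pm_{jj'}(t)$, create a candidate equal to that point in plane $i$ and to the origin in the other planes.
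The candidate inherits the sign $\pm$.
The district has $2g-s$ voters:
\begin{itemize}
\item Two \emph{parties} of $g-2s$ voters each have the boxes $([0,2L]\times[-2L,2L])^h$ and $([-2L,0]\times[-2L,2L])^h$.
They approve exactly the district's candidates of sign $+$ and of sign $-$, respectively.
\item Three \emph{blocks} $j=0,1,2$ have $s$ swing voters each.
Block $j$ has a box $X_j(\omega)=\prod_{i\in[h]}R_j(\omega_i)$ for some $\omega\in\{0,\dots,L-1\}^h$.
\end{itemize}
By Lemma~\ref{lem:gadget}, for any one $\omega$, each candidate of the district lies in exactly one of $X_0(\omega),X_1(\omega),X_2(\omega)$.

\paragraph{The election.}
Place $\tau$ districts in disjoint translates of $[-2L,2L]^d$.
As $\tau\leq0.6k$, they use $6h(L-1)\tau\leq2dkL\leq m$ candidates.
The number of voters they use is
\[
\tau(2g-s)\leq(k+2)g-ks/2\leq(n+k+2g)-(k+2g)=n.
\]
The remaining voters get a fixed box that contains no candidate.

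\paragraph{The adversary.}
For each district $D$, maintain a set $Z_D$, initially $\{0,\dots,L-1\}^h$.
When a voter in block $j$ of $D$ is queried, give an answer that is correct for $X_j(\omega)$ for at least half of the $\omega\in Z_D$, and delete the other vectors from $Z_D$.
Answer for all other voters according to their fixed boxes.
The sets $Z_D$ stay non-empty, so the answers are consistent with a profile.
Thus each voter is asked at most $Q$ queries, and when the algorithm stops,
\begin{equation}
\label{eq:survivors}
|Z_D|\geq L^h\,2^{-3sQ}\qquad\text{for every district }D.
\end{equation}
By the product property, the transcript stays the same if the blocks of $D$ use different vectors from $Z_D$.

\paragraph{A district with at most one seat.}
Let $W$ be the output.
Since $|W|\leq k<2\tau$, some district $D$ contains at most one member of $W$.
One of its two party boxes avoids $W$, and by symmetry we take it to be that of sign $+$.
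For every $\omega\in Z_D$, at least two of the three boxes $X_j(\omega)$ avoid $W$.

Suppose that $|Z_D|\geq4$.
There are only three pairs of blocks.
So there are distinct $\omega,\omega'\in Z_D$ and indices $j<j'$ such that $X_j(\omega)$, $X_{j'}(\omega)$, $X_j(\omega')$ and $X_{j'}(\omega')$ all avoid $W$.
After exchanging $\omega$ and $\omega'$ if necessary, some $i$ has $t:=\omega_i>\omega'_i$.
Give block $j$ the box $X_j(\omega)$ and block $j'$ the box $X_{j'}(\omega')$, and complete the profile consistently with the transcript.

By Lemma~\ref{lem:gadget}, both blocks approve the candidate $p^+_{jj'}(t)$ of plane $i$, and so does the party of sign $+$.
These are $g\geq n/k$ voters with a common candidate and no approved member of $W$.
This contradicts JR.

Therefore $|Z_D|\leq3$. With \eqref{eq:survivors} and $h\geq d/3$, this gives
\[
3sQ\geq\log(L^h/3)\geq h\log(L/3)\geq\frac{d\log m}9.
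\]
The theorem follows from $s\leq4(1+n/k^2)$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:smooth}}
\label{app:smooth}
Let $\eps=1/(k(k+1))$. The algorithm works in stages $t=1,\dots,\lceil\log m\rceil$.

\paragraph{Cells.}
In stage $t$, put $G_t=17\cdot2^td/\eps$.
Two candidates $c,c'$ belong to the same \emph{cell} if $\lfloor G_t\phi_\sigma(c)\rfloor=\lfloor G_t\phi_\sigma(c')\rfloor$ for every side $\sigma$.
The cells do not depend on any answers, and there are at most $\Lambda_t=(G_tK+1)^{2d}$ of them.
We have $G_tK+1\leq(35Kd/\eps)^t$, so the hypothesis on $n$ gives
\begin{equation}
\label{eq:cells}
\log\Lambda_t\leq2dt\log(35Kd/\eps)\leq t\eps n/6.
\end{equation}

\paragraph{One stage.}
Run $\sweep(\eps/3)$ twice, with cells in place of candidates.
In the \emph{strict} run, a side $\sigma$ rejects a cell if it rejects the cell's first member in the $\sigma$-order.
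In the \emph{lenient} run, it rejects a cell if it rejects the last member.
Ordering the cells by these members shows that Remark~\ref{rem:abstract} applies to both runs.

Let $\check A(v)$ be the union of the cells in the inner set of the strict run.
Let $\hat A(v)$ be the union of the cells in the outer set of the lenient run.
If every candidate lies in $\hat A(v)\setminus\check A(v)$ for fewer than $\eps n$ voters, the stage \emph{succeeds}, and we elect a committee as in the proof of Theorem~\ref{thm:upper}.
Otherwise we move to the next stage.
If all stages fail, we elicit the ballots in full and apply Fact~\ref{fact:core}.

\paragraph{Correctness.}
A cell that no side rejects in the strict sense is contained in $A(v)$.
A cell that some side rejects in the lenient sense is disjoint from $A(v)$.
Hence $\check A(v)\subseteq A(v)\subseteq\hat A(v)$, and Lemma~\ref{lem:transfer} shows that the output is correct on every profile.

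\paragraph{Failure probability.}
A voter \emph{splits} a cell if some side rejects its first member but not its last.
By the definition of a scale, a random voter splits a given cell with probability at most $2d/G_t$.

Suppose that a cell lies in $\hat A(v)\setminus\check A(v)$ and is undecided for $v$ in neither run.
Then it is approved in the lenient sense and rejected in the strict sense, so $v$ splits it.
Each run leaves a cell undecided for fewer than $\eps n/3$ voters.
So stage $t$ can fail only if some cell is split by at least $\eps n/3$ voters.
By Fact~\ref{fact:tail}, the inequality $6e<17$ and \eqref{eq:cells}, this event has probability at most
\[
\Lambda_t\left(\frac{6ed}{\eps G_t}\right)^{\eps n/3}\leq2^{t\eps n/6}\cdot2^{-t\eps n/3}=2^{-t\eps n/6}\leq2^{-t}.
\]

\paragraph{Queries.}
By Proposition~\ref{prop:sweep} and \eqref{eq:cells}, stage $t$ asks each voter at most $4d(\log(3/\eps)+t+6)$ queries.
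Full elicitation costs $2d\lceil\log(m+1)\rceil$ queries, so it obeys the same bound when counted as stage $\lceil\log m\rceil+1$.
Stage $t$ is reached with probability at most $2^{-(t-1)}$.
The expected maximum load is therefore at most
\[
\sum_{t\geq1}2^{-(t-1)}\cdot4d\bigl(\log(3/\eps)+t+6\bigr)=\Oh(d\log k).
\]
With probability at least $1-2^{-\eps n/6}$ the first stage succeeds, and then every voter has load $\Oh(d\log k)$. \qed

\end{document}
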